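# Depth-weighted L-statistics with dimension-free robustness to a small fraction of outliers and nearly the variance of the sample mean

Claude

*Autonomous unpublished manuscript*

A robust substitute for the sample mean should resist outliers and lose little precision when there are none. Here both properties are obtained in every dimension, at every sample size, and for every distribution with finite second moments. Given $\eta\in(0,1]$, a contamination level $\varepsilon$ below a threshold depending only on $\eta$, and any norm on $\mathbb R^d$, we construct a bagged depth-weighted L-statistic whose covariance matrix under i.i.d. sampling is at most $1+\eta$ times that of the sample mean. If $\varepsilon n$ observations are replaced arbitrarily, its distance from the clean sample mean is at most $C_\eta$ times the largest change in that mean caused by deleting a fraction $\varepsilon$ of the data. It also attains, up to constants, the best known finite-variance deviation bound for robust mean estimation in a general norm. For contamination levels up to any fixed number below $1/2$, the same holds with a larger dimension-free constant in place of $1+\eta$. The proof rests on an influence inequality for a new peeling depth, and on a random weighting that converts influence function bounds into finite sample variance bounds. The constant $C_\eta$ is exponential in $1/\eta$, and no fast algorithm is claimed.

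**Keywords:** depth function; influence function; L-statistic; relative efficiency; robust mean estimation; filtering

**AMS Subject Classification:** Primary 62G35; Secondary 62H12

## 1. Introduction

Depth-weighted L-statistics, or DL-statistics, extend the trimmed mean to $\mathbb R^d$ by giving less weight to less central observations (Liu, 1990, and Zuo, Cui, and He, 2004). Dang, Serfling, and Zhou (2009) derive bounded influence functions (IFs) for three depths, pass to the IFs of the associated DL-statistics, and compare these with the sample mean numerically at normal, contaminated normal, and $t$ models. Their study raises a general question. Can a DL-statistic be strongly robust and yet nearly as precise as the mean, whatever the distribution, dimension, and sample size?

On the line, the $\alpha$-trimmed mean has asymptotic efficiency at least $(1-2\alpha)^2$ relative to the mean (Bickel and Lehmann, 1975). In high dimension, strong robustness is harder to obtain. The spatial median has breakdown point $1/2$, yet a fraction $\varepsilon$ of outliers can displace it by order $\varepsilon\sqrt d$ (Lai, Rao, and Vempala, 2016). Dimension-free contamination error is achieved at normal models by Tukey's median (Chen, Gao, and Ren, 2018) and by filtering (Diakonikolas *et al.*, 2019). Under moment conditions alone, Lugosi and Mendelson (2021) obtain the optimal Euclidean rate, and Oliveira and Resende (2023) give the best known bound for general norms. These results bound the norm of the error up to a constant. They allow a particular linear contrast to be estimated far less precisely than by the mean.

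Several authors come closer to the precision of the mean. Dalalyan and Minasyan (2022) prove asymptotic efficiency of a reweighted mean at Gaussian models. Minsker and Yao (2026) do so for a Hodges–Lehmann version of Tukey's median at elliptical models. Lugosi and Mendelson (2024) obtain direction-dependent deviation bounds under a moment equivalence assumption, with unspecified constants and an additive term common to all directions. To our knowledge, no estimator with dimension-free contamination error has been shown to have covariance matrix within even a constant factor of $\Sigma/n$ for all distributions, dimensions, and sample sizes.

In this paper we construct one, with a factor arbitrarily close to 1 when $\varepsilon$ is small. For a norm $\|\cdot\|$ and a distribution $P$ with mean $\mu(P)$, put

$$\rho_\varepsilon(P)=\sup\{\|\mu(Q)-\mu(P)\|:\ Q\text{ a probability measure},\ Q\le P/(1-\varepsilon)\}.$$

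This is the largest effect on the mean of deleting a fraction $\varepsilon$ of the mass. It is the radius of a zonoid depth region (Koshevoy and Mosler, 1997) and the resilience of Steinhardt, Charikar, and Valiant (2018). For $\eta\in(0,1]$ and $\varepsilon\le\varepsilon_0(\eta)$, our statistic $L_n$, which is tuned to $\eta$, $\varepsilon$, and the norm, satisfies

$$\operatorname{Cov}(L_n)\preceq(1+\eta)\frac{\Sigma}{n}\qquad\text{and}\qquad\|L_n^*-\bar X_n\|\le C_\eta\,\rho_\varepsilon(F_n).$$

The first inequality holds for i.i.d. data from any distribution with covariance matrix $\Sigma$. The second holds for every data set, with $F_n$ its empirical distribution and $L_n^*$ computed after at most $\varepsilon n$ points have been replaced. No relation between $n$ and $d$ is required. Theorem 3.4 gives the full statement, including a deviation bound.

Section 2 defines the depth and gives its influence inequality. Section 3 treats the IF, finite sample efficiency, and robustness of the corresponding DL-statistics. All proofs are in the Appendix.

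## 2. A peeling depth and its influence inequality

Fix a norm $\|\cdot\|$ on $\mathbb R^d$, with dual unit ball $B^*$. Choose a finite set $\mathcal U\subset B^*$ and an even integer $q\ge2$ such that

$$\|x\|\le2\max_{u\in\mathcal U}|u^Tx|\quad\text{for all }x,\qquad|\mathcal U|^{1/q}\le2. \tag{1}$$

A $1/2$-net of $B^*$ serves as $\mathcal U$. We need the depth only for finitely supported distributions $P=\sum_{i=1}^np_i\delta_{x_i}$, where the $x_i$ need not be distinct.

### 2.1. *Definition of the depth*

For a real tuning constant $k\ge1$ and $t\ge0$, define the convex function

$$\psi_t(y)=\int_0^{|y|}\min(1,tz)^{k-1}\,dz .$$

For $k=1$ it is $|y|$, and for $k=2$ it is a Huber loss. It is nondecreasing in $t$ and in $|y|$, and $\psi_t(2y)\le2^k\psi_t(y)$. For $t>0$ we therefore have

$$\psi_t(y+y')\le2^k\{\psi_t(y)+\psi_t(y')\}, \tag{2}$$

and directly from the definition,

$$(|y|-1/t)_+\le\psi_t(y)\le\min(t^{k-1}|y|^k,\,|y|). \tag{3}$$

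For masses $w=(w_1,\dots,w_n)$ at the points $x_i$, put

$$f_u(t,w)=\frac12\sum_{i,j}\psi_t\big(u^T(x_i-x_j)\big)w_iw_j,\qquad\Phi(t,w)=\Big(\sum_{u\in\mathcal U}f_u(t,w)^q\Big)^{1/q}.$$

Each $f_u$ is a U-statistic functional measuring spread in the direction $u$. By (1), $\max_uf_u\le\Phi\le2\max_uf_u$.

We remove mass from each point at a rate equal to its influence on $\Phi$:

$$\dot w_i(t)=-w_i(t)\,\frac{\partial\Phi}{\partial w_i}(t,w(t)),\qquad w(0)=p. \tag{4}$$

Writing $\pi_u=(f_u/\Phi)^{q-1}$, this rate is $\tau_i=\tau(x_i,t)$, where

$$\tau(x,t)=\sum_{u\in\mathcal U}\pi_u\sum_j\psi_t\big(u^T(x-x_j)\big)w_j(t).$$

If $P$ is a point mass, set $w(t)=p$ and $\pi_u=0$. Let $v(t)=1-\sum_iw_i(t)$ be the mass removed, and let $v_\infty$ be its limit. Euler's identity gives

$$\dot v=\sum_iw_i\tau_i=2\Phi. \tag{5}$$

For $v<v_\infty$, write $w[v]$ for the value of $w(t)$ when $v(t)=v$. If $v_\infty<1$, continue by

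$$w[v]=\frac{1-v}{1-v_\infty}\,w(\infty),\qquad v_\infty\le v<1 .$$

Let $e$ be a standard exponential variable. The *peeling depth* $D(x,P)$ is the mass removed by the time $\int_0^t\tau(x,s)\,ds$ reaches $e$. If this never happens, the depth is taken uniform on $[v_\infty,1]$. It is thus a randomized depth, and for $p_i>0$,

$$\Pr\{D(x_i,P)>v\}=w_i[v]/p_i .$$

Note that:

(1) If $X\sim P$ independently of the randomization, then $D(X,P)$ is uniform on $(0,1)$.

(2) For fixed $e$, the regions $\{x:D(x,P)>v\}$, $v<v_\infty$, are nested and convex, since $\tau$ is convex in $x$.

(3) The depth is invariant under translations, changes of scale, and $x\mapsto-x$. For scale, use $\psi_t(cy)=c\,\psi_{ct}(y)$, $c>0$.

To handle heavy atoms we use an auxiliary parameter $R\in(0,\infty]$. The *$R$-version* of the construction has $\psi_t+(t-R)_+$ in place of $\psi_t$, with the same convention for point masses. The case $R=\infty$ is the one above.

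**Lemma 2.1:** *Suppose that $P$ is not a point mass.*

*(i) For each $R$, equation (4) has a unique solution on $[0,\infty)$, and $w[v]$ is continuously differentiable in $(v,p)$ for $0<v<v_\infty$. Points with $p_i=0$ play no role, and coincident points have the same ratio $w_i/p_i$.*

*(ii) If $R<\infty$, then $v_\infty=1$. If $R=\infty$ and $v_\infty<1$, then $w(\infty)$ is concentrated at one location.*

*(iii) For each $v<1$, the $R$-version of $w[v]$ converges to $w[v]$ as $R\to\infty$.*

### 2.2. *The influence inequality*

Suppose that all $p_i>0$. Perturb $p_i$ to $p_i(1+\theta h_i)$, where

$$\sum_ip_ih_i=0,\qquad\sum_ip_ih_i^2=1. \tag{6}$$

Let $h_i(t)$ be the derivative of $\log w_i(t)$ with respect to $\theta$ at $\theta=0$, with $t$ held fixed. Put

$$N=\sum_iw_i(t)h_i(t)^2,\qquad H=\sum_iw_i(t)h_i(t).$$

Here $N$ measures the size of the perturbation at time $t$, and $H$ is its effect on the remaining mass. We regard both as functions of $v=v(t)$.

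**Theorem 2.2:** *If $P$ is not a point mass, then for each $R$ and $0\le v<v_\infty$,*

$$N(v)+\frac18\int_0^vH'(s)^2\,ds\le(1-v)^{-8\cdot4^k}.$$

The bound does not involve $n$, $d$, $q$, the norm, or the positions of the points. While $4^kv$ is small, peeling hardly amplifies any perturbation.

*Comparison with earlier constructions*

Like the generalized Tukey depth of Zhang (2002), the peeling depth is built from averages over projections. Like convex hull peeling (Barnett, 1976), it ranks points by their order of removal. Equation (4) is a continuous-time, pairwise relative of the filter of Diakonikolas *et al.* (2019), and a soft maximum over directions is used by Dong, Hopkins, and Li (2019). The comparison of good and bad mass removed, used for Lemma 3.3 below, comes from that literature; see Zhu, Jiao, and Steinhardt (2022). Theorem 2.2 draws on the classical principle that gradient flows of convex functions are contractions (Brézis, 1973). Our $\Phi$ is not convex, and (2) is what controls the defect.

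## 3. Application to depth-weighted L-statistics

For $0<a<b<1$, put $\ell=\log(b/a)$. Let the weight function $W$ equal $0$ on $[0,a]$, $\ell^{-1}\log(v/a)$ on $[a,b]$, and $1$ on $[b,1]$. Put $Z=\int_0^1W(v)\,dv$, so that $1-b\le Z\le1$. The DL-functional is

$$L(P)=\frac{E\{X\,W(D(X,P))\}}{E\{W(D(X,P))\}}=\sum_i\omega_i(p)\,x_i,\qquad\omega_i(p)=\frac1Z\int_a^bW'(v)\,w_i[v]\,dv .$$

This is the usual DL-functional, with the randomization integrated out. The weights sum to 1, and

$$w_i[b]\le\omega_i\le\frac{w_i[a]}{1-b}\le\frac{p_i}{1-b}. \tag{7}$$

### 3.1. *IFs of DL-statistics*

For real numbers $y_1,\dots,y_n$, let $\mathrm{IF}_i$ be the derivative of $\sum_j\omega_j(p)y_j$ when $p$ is contaminated by a unit mass at the index $i$. Write $\operatorname{Var}_p(y)$ for the variance of these numbers under $p$.

**Theorem 3.1:** *Suppose that all $p_i>0$, and that either $R<\infty$ or every atom of $P$ has mass less than $1-b$. Then*

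$$\sum_ip_i\,\mathrm{IF}_i^2\le A^2\operatorname{Var}_p(y),\qquad A=(1+6/\ell)\,(1-b)^{-1-4^{k+1}} .$$

*In particular, $E_P\{\mathrm{IF}(X;L,P)\,\mathrm{IF}(X;L,P)^T\}\preceq A^2\operatorname{Cov}_P(X)$.*

### 3.2. *Finite sample efficiency of DL-statistics*

An IF describes an infinitesimal change of mass, whereas a finite sample variance depends on the deletion of whole observations. We connect the two by averaging over random weights, in the spirit of the Bayesian bootstrap (Rubin, 1981) and bagging (Breiman, 1996).

Let $\varphi$ be Lipschitz and nonincreasing on $[0,1]$, positive on $[0,1)$, with $\varphi(1)=0$. Let $0<c<\int_0^1\varphi^2$. For independent uniform variables $\zeta_1,\dots,\zeta_n$, put

$$\xi_i=\varphi(\zeta_i)^2,\qquad\bar\xi=\frac1n\sum_i\xi_i,\qquad p_i=\frac{\xi_i}{n\bar\xi},\qquad\chi=(\bar\xi-c)_+ .$$

With $R=\infty$, the *bagged DL-statistic* of $X_1,\dots,X_n$ is

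$$L_n=\sum_i\bar\omega_iX_i,\qquad\bar\omega_i=\frac{E_\zeta\{\chi\,\omega_i(p)\}}{E_\zeta\,\chi}. \tag{8}$$

It is a nonrandom, symmetric function of the data. The factor $\chi$ excludes reweightings in which a few observations carry too much mass. By exchangeability,

$$E_\zeta(\chi p_i)/E_\zeta\,\chi=1/n. \tag{9}$$

**Lemma 3.2:** *Put $\gamma=\sqrt{b/(1-b)}$ and*

$$K_0=(A^2+\gamma+\gamma^2)\,\frac{4\int_0^1z^2\varphi'(z)^2\,dz\,\int_0^1\varphi^2}{\big(\int_0^1\varphi^2-c\big)^2}.$$

*If $X_1,\dots,X_n$ are i.i.d. from any distribution $F$ and $g\in L^2(F)$, then*

$$\operatorname{Var}\Big(\sum_i\bar\omega_i\,g(X_i)\Big)\le K_0\,\frac{\operatorname{Var}_F(g)}n .$$

The fraction in $K_0$ is close to 1 when $\varphi$ is nearly extremal in Hardy's inequality and $c$ is relatively small. This suggests the first of our two tunings.

**(T1)** Given $\eta\in(0,1]$, let $\ell\ge4$ be the least integer with $\{(\ell+6)/(\ell-3)\}^2\le1+\eta/2$. Put

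$$a=8e^\ell\varepsilon,\qquad b=e^\ell a,\qquad k=\tfrac14\log_2(1/a),\qquad\varphi(z)=\min(z^{-1/2},e^{\ell/2})-1,\qquad c=1 .$$

We require $\varepsilon$ to be small enough that $b\le1/2$. Then $a\le1/16$ and $k\ge1$.

**(T2)** Given $\varepsilon_0\in(0,1/2)$, put

$$c=\tfrac12+\varepsilon_0,\qquad a=\tfrac12+\frac{\varepsilon_0}c,\qquad b=\frac{1+a}2,\qquad k=1,\qquad\varphi(z)=\min\Big(1,\frac{2(1-z)}{1-c}\Big).$$

### 3.3. *Robustness, and the main theorem*

**Lemma 3.3:** *Let $x_1,\dots,x_n$ be arbitrary. Suppose that an index set $I$ with $|I|\ge(1-\varepsilon)n$, a point $\mu$, and a number $\lambda>0$ satisfy*

$$\sup_{u\in B^*}\frac1n\sum_{i\in I}\big(|u^T(x_i-\mu)|-\lambda\big)_+\le\varepsilon\lambda. \tag{10}$$

*Then*

$$\Big\|L_n-\mu-\frac1n\sum_{i\in I}(x_i-\mu)\Big\|$$

*is at most $2^{17}e^{2\ell}\varepsilon\lambda$ under (T1), and at most $C(\varepsilon_0)\lambda$ under (T2) with $\varepsilon\le\varepsilon_0$.*

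The statistic does not use $I$, $\mu$, or $\lambda$, so it adapts to the tails of the clean data. Combining the two lemmas gives our main result.

**Theorem 3.4:** *Consider either of the following cases.*

*(a) A number $\eta\in(0,1]$ is given, $K=1+\eta$, and $\varepsilon_0\in(0,1/2)$ and $C$ are suitable constants depending only on $\eta$.*

*(b) A number $\varepsilon_0\in(0,1/2)$ is given, and $K$ and $C$ are suitable constants depending only on $\varepsilon_0$.*

*For every $d$, every norm on $\mathbb R^d$, and every $\varepsilon\in(0,\varepsilon_0]$, the statistic (8) can be tuned so that, for all $n\ge1$, its weights satisfy $0\le\bar\omega_i\le(1+C\varepsilon)/n$ and the following hold.*

*(i) For i.i.d. data from any distribution $F$, and any $g\in L^2(F)$,*

$$\operatorname{Var}\Big(\sum_i\bar\omega_i\,g(X_i)\Big)\le K\,\frac{\operatorname{Var}_F(g)}n .$$

*In particular, $\operatorname{Cov}(L_n)\preceq K\Sigma/n$ whenever $F$ has covariance matrix $\Sigma$.*

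*(ii) For any data set, with mean $\bar x$ and empirical distribution $F_n$, the value $L_n^*$ obtained after replacing at most $\varepsilon n$ points satisfies*

$$\|L_n^*-\bar x\|\le C\rho_\varepsilon(F_n).$$

*(iii) Let the data be i.i.d. from $F$ with mean $\mu$ and covariance matrix $\Sigma$, and put $\sigma^2=\sup_{u\in B^*}u^T\Sigma u$. Let $m\ge0$ and $\delta\in(0,1)$ satisfy $m+\log_2(8/\delta)\le\varepsilon n$. Then with probability at least $1-\delta$, simultaneously for all replacements of at most $m$ observations,*

$$\|L_n^*-\mu\|\le C\left\{E\|\bar X_n-\mu\|+\sigma\sqrt{\frac{\log(2/\delta)}n}+\rho_\varepsilon(F)\right\}.$$

Note that:

(1) Part (i) concerns covariance, as does the relative efficiency of Bickel and Lehmann (1975). If $F$ is centrally symmetric, then $L_n$ is unbiased by equivariance, and (i) bounds its mean squared error matrix. In general, the bound on the weights gives $(Eu^TL_n-u^T\mu)^2\le C\varepsilon\,u^T\Sigma u$ for every $u$.

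(2) One cannot take $\eta=0$ when $\varepsilon n\ge1$. At a normal location model, an unbiased estimator with covariance matrix at most $\Sigma/n$ equals the sample mean almost everywhere, and so violates (ii).

(3) The order of the bound in (ii) is unavoidable. Let $\varepsilon n$ be an integer, take the $\varepsilon n$ points whose deletion moves the mean most, and replace them by the mean of the others. The original data could have come from this new data set by contamination, and the two means differ by $\rho_\varepsilon(F_n)$.

(4) Let $\nu_r=\sup_{u\in B^*}(E|u^T(X-\mu)|^r)^{1/r}$. Hölder's inequality gives $\rho_\varepsilon(F)\le2\nu_r\varepsilon^{1-1/r}$ for all $r\ge1$. If $\varepsilon=\{m+\log_2(8/\delta)\}/n\le\varepsilon_0$, then (iii) yields the order

$$E\|\bar X_n-\mu\|+\sigma\sqrt{\frac{\log(2/\delta)}n}+\inf_{r\ge1}\nu_r\Big(\frac mn\Big)^{1-1/r}.$$

This is the finite-variance bound of Oliveira and Resende (2023). For the Euclidean norm it contains the minimax rate of Lugosi and Mendelson (2021). At normal distributions $\rho_\varepsilon(F)$ has order $\sigma\varepsilon\sqrt{\log(1/\varepsilon)}$; Tukey's median avoids the logarithm there by exploiting symmetry.

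(5) For observations $Y_i$ in any measurable space and a finite class $\mathcal G$ of measurable functions, one may apply the theorem to $X_i=(g(Y_i))_{g\in\mathcal G}$ with the maximum norm. The constants do not depend on $|\mathcal G|$, and the proof of (i) covers every square integrable function of $Y$. Thus one weighted empirical distribution is robust uniformly over $\mathcal G$, and inflates the variance of no average by more than $K$.

(6) The statistic is translation and scale equivariant. For the Euclidean norm, averaging over rotations of $\mathcal U$ makes it orthogonally equivariant and preserves all the bounds. It is not affine equivariant; see Chen and Cherapanamjeri (2023) for barriers to dimension-free guarantees under that requirement.

(7) In case (a) the proof gives $\varepsilon_0=e^{-O(1/\eta)}$ and $C=e^{O(1/\eta)}$, and $\mathcal U$ may have size exponential in $d$. We leave open whether polynomial dependence on $1/\eta$ is possible.

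## 4. Appendix: Proofs

**Proof:** (Proof of Lemma 2.1). Let $\Omega$ be the set of $w\ge0$ that charge at least two distinct locations. For $w\in\Omega$ and $t>0$, the vector $(f_u)$ is nonzero by (1), so $\Phi$ is smooth in $w$. For small $t$ we have $\Phi(t,w)=t^{k-1}\Phi_0(w)$ with $\Phi_0$ smooth on $\Omega$. Hence the vector field in (4) and its derivatives in $w$ are continuous on $[0,\infty)\times\Omega$.

Since $0\le\pi_u\le1$, the rates $\tau_i$ are nonnegative and bounded on bounded time intervals. The solution therefore stays in $\Omega$, exists for all time, and is continuously differentiable in $(t,p)$. By (5), $\dot v>0$ for $t>0$, and the implicit function theorem gives the differentiability of $w[v]$. The other assertions in (i) follow from the form of (4).

If $R<\infty$, then $\dot v\ge(t-R)_+(1-v)^2$, so $v_\infty=1$. If $R=\infty$, monotonicity gives $\dot v(t)\ge2\Phi(1,w(\infty))$ for $t\ge1$. Hence $\Phi(1,w(\infty))=0$, which proves (ii).

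For (iii), the two flows agree on $[0,R]$, which settles the case $v<v_\infty$. If $v\ge v_\infty$, the $R$-version of $w[v]$ is bounded by $w(R)$, which decreases to $w(\infty)$. Its mass away from the location in (ii) thus tends to 0. Its mass at that location tends to $1-v$, and is shared among the indices there in proportion to $p_i$. The limit is therefore $w[v]$. □

**Proof:** (Proof of Theorem 2.2). For $t>0$, put

$$\kappa_{ij}=\sum_u\pi_u\big\{\psi_t(u^T(x_i-x_j))+(t-R)_+\big\},$$

so that $\tau_i=\sum_j\kappa_{ij}w_j$. By the chain rule, the Hessian of $\Phi$ in $w$ has entries $\Phi_{ij}=\kappa_{ij}+\Gamma_{ij}$. The matrix $\Gamma$ is positive semidefinite because the $\ell^q$ norm is convex. Since $\Phi$ is homogeneous of degree 2, we also have $\sum_iw_i\Phi_{ij}=\tau_j$.

Differentiating (4) with respect to $\theta$ gives $\dot h_i=-\sum_j\Phi_{ij}w_jh_j$. Put $\mathcal E=\sum_iw_i\tau_ih_i^2$. Then

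$$\dot H=-2\sum_iw_i\tau_ih_i,\qquad\text{so that}\qquad\dot H^2\le4\dot v\,\mathcal E, \tag{11}$$

and

$$\dot N=-\mathcal E-2\sum_{i,j}\Phi_{ij}w_ih_iw_jh_j\le-\mathcal E+2\sum_{i,j}\kappa_{ij}w_iw_j|h_i||h_j| .$$

By (2), $\kappa_{ij}\le2^k(\kappa_{il}+\kappa_{lj})$ for every $l$. Multiplying by $w_l$ and summing over $l$ gives

$$\kappa_{ij}\le\frac{2^k(\tau_i+\tau_j)}{1-v}.$$

By the Cauchy–Schwarz inequality and (5), it follows that

$$\begin{aligned}
2\sum_{i,j}\kappa_{ij}w_iw_j|h_i||h_j|
&\le\frac{2^{k+2}}{1-v}\Big(\sum_iw_i\tau_i|h_i|\Big)\Big(\sum_jw_j|h_j|\Big)\\
&\le2^{k+2}\sqrt{\frac{\dot v\,\mathcal EN}{1-v}}\\
&\le\frac{\mathcal E}2+8\cdot4^k\,\frac{\dot vN}{1-v}.
\end{aligned}$$

Dividing by $\dot v$ and using (11), we obtain

$$N'(v)\le-\frac18H'(v)^2+\frac{8\cdot4^k}{1-v}N(v).$$

Since $N(0)=1$, integration yields

$$(1-v)^{8\cdot4^k}N(v)+\frac18\int_0^v(1-s)^{8\cdot4^k}H'(s)^2\,ds\le1 .$$

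The result follows because $1-s\ge1-v$ in the integral. □

**Proof:** (Proof of Theorem 3.1). If $P$ is a point mass, then $\omega=p$ and the claim is immediate. Otherwise $v_\infty>b$ by Lemma 2.1(ii). Take a perturbation satisfying (6).

The time at which the removed mass equals $v$ has derivative $H/\dot v$ with respect to $\theta$. Hence, with $v$ held fixed,

$$\partial_\theta w_i[v]=w_i[v]\,h_i+H(v)\,w_i'[v],$$

where $h_i$ is evaluated at that time. Therefore

$$Z\,\partial_\theta\omega_i=\int_a^bW'w_ih_i\,dv+\int_a^bW'Hw_i'\,dv. \tag{12}$$

We measure vectors in the norm $|z|_p=(\sum_iz_i^2/p_i)^{1/2}$, and put $M=(1-b)^{-4^{k+1}}$.

Since $w_i\le p_i$, we have $\sum_iw_i^2h_i^2/p_i\le N(v)\le M^2$ for $v\le b$. As $\int_a^bW'=1$, the first term in (12) has norm at most $M$.

For the second term, $\int_a^b|w_i'|\,dv\le p_i$ and $\sum_i|w_i'|=1$. By the Cauchy–Schwarz inequality, its squared norm is at most

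$$\int_a^b(W'H)^2\,dv\le\frac1{\ell^2}\int_0^b\frac{H(v)^2}{v^2}\,dv\le\frac4{\ell^2}\int_0^bH'(v)^2\,dv\le\frac{32M^2}{\ell^2}.$$

Here we used Hardy's inequality, with $H(0)=0$, and then Theorem 2.2. Thus $|\partial_\theta\omega|_p\le A$.

Since $\sum_i\partial_\theta\omega_i=0$, we conclude that for every $h$ satisfying (6),

$$\sum_ip_ih_i\,\mathrm{IF}_i=\sum_iy_i\,\partial_\theta\omega_i\le A\sqrt{\operatorname{Var}_p(y)}.$$

Because $\sum_ip_i\mathrm{IF}_i=0$, we may take $h_i$ proportional to $\mathrm{IF}_i$, unless these all vanish. This proves the first assertion. The second follows with $y_i=u^Tx_i$. □

**Proof:** (Proof of Lemma 3.2). It suffices to treat the $R$-version with $R<\infty$. Indeed, the weights lie in $[0,1]$ and converge as $R\to\infty$ by Lemma 2.1(iii), so dominated convergence applies.

Fix the data. Put $y_i=g(X_i)-E_Fg$ and $s_i=\sqrt{\xi_i}$. Regard

$$T=\sum_i\omega_i(p)y_i\qquad\text{and}\qquad\Psi=\chi T$$

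as functions of $s\in(0,\infty)^n$. We must bound the variance of $S=E_\zeta\Psi/E_\zeta\chi$.

*The gradient of $\Psi$.* Let $|\cdot|$ denote the Euclidean norm. On $\{\bar\xi\le c\}$ we have $\Psi=0$, and we set $\nabla\Psi=0$ there. On $\{\bar\xi>c\}$,

$$\nabla\chi=\frac{2s}n,\qquad\frac{\partial T}{\partial s_i}=\frac{2s_i\,\mathrm{IF}_i}{n\bar\xi}.$$

These two gradients are orthogonal, and $\chi\le\bar\xi$. Theorem 3.1 therefore gives

$$|\nabla\Psi|^2\le\frac{4\bar\xi}n\big\{A^2\operatorname{Var}_p(y)+T^2\big\}.$$

By (7),

$$\sum_i\frac{(\omega_i-p_i)^2}{p_i}=\sum_i\frac{\omega_i^2}{p_i}-1\le\gamma^2 .$$

With $\bar y=\sum_ip_iy_i$, this implies $|T|\le|\bar y|+\gamma\sqrt{\operatorname{Var}_p(y)}$, and hence

$$T^2\le(1+\gamma)\bar y^2+(\gamma+\gamma^2)\operatorname{Var}_p(y).$$

Since $A\ge1$, we obtain

$$|\nabla\Psi|^2\le\frac{4(A^2+\gamma+\gamma^2)}{n^2}\sum_i\xi_iy_i^2. \tag{13}$$

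*Deleting one observation.* As $s_i\downarrow0$ with the other coordinates fixed, $\Psi$ tends to a limit $\Psi_i$ that does not depend on the $i$th observation. If the other points do not all coincide, this follows from Lemma 2.1(i). If they do coincide, then $\omega_i\to0$ by (7), and the other weights are proportional to the $p_j$. For $n=1$ the limit is 0.

The function $\Psi$ is continuous and piecewise continuously differentiable in $s_i$, with derivative bounded by (13). Since $\varphi(1)=0$,

$$\Psi-\Psi_i=\int_{\zeta_i}^1\frac{\partial\Psi}{\partial s_i}\Big|_{s_i=\varphi(z)}\,|\varphi'(z)|\,dz .$$

Integrating over $\zeta_i$ by Fubini's theorem gives

$$E_\zeta(\Psi-\Psi_i)=E_\zeta\Big\{\zeta_i\,|\varphi'(\zeta_i)|\,\frac{\partial\Psi}{\partial s_i}\Big\}.$$

Put $S_i=E_\zeta\Psi_i/E_\zeta\chi$. The Cauchy–Schwarz inequality, (13), and $E_\zeta\chi\ge\int_0^1\varphi^2-c$ now yield

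$$\sum_i(S-S_i)^2\le\frac{\int_0^1z^2\varphi'(z)^2\,dz}{(E_\zeta\chi)^2}\,E_\zeta|\nabla\Psi|^2\le\frac{K_0}{n^2}\sum_iy_i^2 .$$

The Efron–Stein inequality states that $\operatorname{Var}(S)\le\sum_iE(S-S_i)^2$ whenever each $S_i$ is a square integrable function of the observations other than the $i$th (Boucheron, Lugosi, and Massart, 2013, Theorem 3.1). Taking expectations over the data completes the proof. □

**Proof:** (Proof of Lemma 3.3). By translation equivariance, take $\mu=0$. In view of (8) and (9), it suffices to bound $\|L(P)-\sum_{i\in I}p_ix_i\|$ for each reweighting $p$ with $\chi>0$. Fix such a $p$. Let $p^I$ be its restriction to $I$, and let $\beta$ be an upper bound for $\sum_{i\notin I}p_i$. For $u\in\mathcal U$, write $y_i=u^Tx_i$ and $r_i=(|y_i|-\lambda)_+$.

With $\kappa_{ij}$ as in the proof of Theorem 2.2, the set $I$ loses mass at the rate

$$\sum_{i,j\in I}\kappa_{ij}w_iw_j+\sum_{i\in I,\,j\notin I}\kappa_{ij}w_iw_j\le2\Phi(t,p^I)+\sum_{j\notin I}w_j\tau_j .$$

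For the first sum we used Hölder's inequality and $\sum_u\pi_u^{q/(q-1)}\le1$. The last sum is the rate at which the complement of $I$ loses mass, so its integral is at most $\beta$. As $\Phi$ is nondecreasing in $t$,

$$\sum_{i\in I}\{p_i-w_i(t)\}\le\beta+2t\,\Phi(t,p^I),\qquad v(t)\le2\beta+2t\,\Phi(t,p^I). \tag{14}$$

*Tuning (T1).* Here $p_i\le e^\ell/n$. We may therefore take $\beta=a/8$, and (10) gives $\sum_{i\in I}p_ir_i\le a\lambda$.

We have $|y_i-y_j|\le2\lambda+r_i+r_j$. Applying (3) separately when $r_i+r_j\le2\lambda$ and when $r_i+r_j>2\lambda$ gives

$$t\,\psi_t(y_i-y_j)\le(4\lambda t)^k+2t(r_i+r_j).$$

Since $\Phi\le2\max_uf_u$, it follows that $t\,\Phi(t,p^I)\le(4\lambda t)^k+4ta\lambda$. Put $t_0=1/(512\lambda)$. As $128^{-k}=8^{-k}a\le a/8$, (14) gives

$$v(t_0)\le\frac a4+\frac a4+\frac a{64}<a .$$

Write $w=w(t_0)$. By (7) and $b\le1/2$, we have $\omega_i\le2w_i$.

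Next we bound the tails of $w$. By (5), monotonicity, and (3), for each $u\in\mathcal U$,

$$a\ge\int_{t_0/2}^{t_0}2\Phi(t,w(t))\,dt\ge t_0\,\Phi(t_0/2,w)\ge\frac{t_0}2\sum_{i,j}w_iw_j\big(|y_i-y_j|-1024\lambda\big)_+ .$$

By Markov's inequality, $p^I$ gives mass at most $a$ to $\{j:|y_j|>2\lambda\}$. So $w$ gives mass at least $1-a-a/8-a\ge1/2$ to $\{j:|y_j|\le2\lambda\}$. Keeping only these $j$ in the last sum, we get

$$\sum_iw_i\big(|y_i|-1026\lambda\big)_+\le2048\,a\lambda .$$

Finally, (7) gives $\sum_i(p_i-\omega_i)_+\le b$, so that $\sum_i|\omega_i-p_i^I|\le2b+a/8$. Split each $y_i$ into its value clipped at $\pm1026\lambda$ and a remainder. Then

$$\Big|\sum_i(\omega_i-p_i^I)y_i\Big|\le1026\lambda\Big(2b+\frac a8\Big)+4096\,a\lambda+a\lambda\le2^{13}b\lambda .$$

By (1), the required norm is at most $2^{14}b\lambda=2^{17}e^{2\ell}\varepsilon\lambda$.

*Tuning (T2).* Here $p_i\le1/(cn)\le2/n$. We may take $\beta=\varepsilon_0/c=a-1/2$, and (10) gives $\sum_{i\in I}p_i|y_i|\le2\lambda$. Since $\psi_t(y)=|y|$, we have $\Phi(t,p^I)\le4\lambda$.

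Put $t_0=(1-a)/(8\lambda)$ and $w=w(t_0)$. By (14), $v(t_0)\le a$ and $\sum_{j\in I}w_j\ge1-a$. By (5),

$$t_0\sum_{i,j}w_iw_j|y_i-y_j|\le v(t_0)\le1 .$$

Consequently,

$$(1-a)\sum_iw_i|y_i|\le\sum_i\sum_{j\in I}w_iw_j\big(|y_i-y_j|+|y_j|\big)\le\frac1{t_0}+2\lambda .$$

Since $\omega_i\le w_i/(1-b)$, both $\sum_i\omega_i|y_i|$ and $\sum_{i\in I}p_i|y_i|$ are at most $\lambda$ times a constant depending only on $\varepsilon_0$. Now apply (1). □

**Proof:** (Proof of Theorem 3.4). *Choice of tuning, and part (i).* Under (T1), direct integration gives

$$4\int_0^1z^2\varphi'(z)^2\,dz=\ell,\qquad\int_0^1\varphi^2=\ell-2+2e^{-\ell/2}.$$

Hence

$$K_0\le(A^2+\gamma+\gamma^2)\Big(\frac{\ell}{\ell-3}\Big)^2 .$$

As $\varepsilon\to0$, both $b$ and $4^{k+1}b=4e^\ell\sqrt a$ tend to 0. The right side then tends to $\{(\ell+6)/(\ell-3)\}^2\le1+\eta/2$. Thus $K_0\le1+\eta$ for $\varepsilon\le\varepsilon_0(\eta)$, where $\varepsilon_0(\eta)$ can be taken to be a small absolute multiple of $\eta^2e^{-3\ell}$. This is the tuning for case (a).

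In case (b), use (T1) with $\eta=1$ when $\varepsilon$ is below the corresponding threshold, and use (T2) otherwise.

In both cases, Lemma 3.2 proves (i). By (7) and (9), $\bar\omega_i\le1/\{(1-b)n\}\le(1+C\varepsilon)/n$. Moreover, Lemma 3.3 shows that (10) implies

$$\Big\|L_n-\mu-\frac1n\sum_{i\in I}(x_i-\mu)\Big\|\le C_1\varepsilon\lambda, \tag{15}$$

where $C_1$ depends only on $\eta$ in case (a) and only on $\varepsilon_0$ in case (b). For (T2), the last two assertions use that $\varepsilon$ exceeds an absolute constant.

*A tail bound.* Let $X\sim P$ have mean $\mu$, let $u\in B^*$, and put $Y=u^T(X-\mu)$ and $\rho=\rho_\varepsilon(P)$. If $0\le j(x)\le1$ and $Ej(X)\le\varepsilon$, the normalized measure $(1-j)P$ is admissible in the definition of $\rho$. Hence $|E\{j(X)Y\}|\le\rho$.

It follows that $P(Y>\rho/\varepsilon)\le\varepsilon$. Otherwise, the multiple of the indicator of this event having mean $\varepsilon$ would violate the bound. Taking $j$ to be the indicator itself, and treating $-Y$ likewise, we obtain

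$$E(|Y|-\lambda)_+\le2\rho\qquad\text{for all }\lambda\ge\rho/\varepsilon. \tag{16}$$

*Part (ii).* Let $I$ index the unchanged points, and put $\mu=\bar x$ and $\rho=\rho_\varepsilon(F_n)$. By (16), condition (10) holds for the contaminated data for every $\lambda>2\rho/\varepsilon$. Also $\|n^{-1}\sum_{i\in I}(x_i-\bar x)\|\le\rho$. Letting $\lambda\downarrow2\rho/\varepsilon$ in (15) gives

$$\|L_n^*-\bar x\|\le(2C_1+1)\rho .$$

*Part (iii).* Take $\mu=0$. If $F$ is a point mass, use (ii). Otherwise put

$$r=E\|\bar X_n\|,\qquad\rho=\rho_\varepsilon(F),\qquad\lambda=32(r+\rho)/\varepsilon .$$

Let $\phi$ be 1-Lipschitz with $\phi(0)=0$. Symmetrization, contraction, and desymmetrization each cost a factor of at most 2 (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12), so that

$$E\sup_{u\in B^*}\Big|\frac1n\sum_i\phi(u^TX_i)-E\phi(u^TX)\Big|\le8r. \tag{17}$$

Apply this with $\phi(y)=(|y|-\lambda)_+$. By (16) and Markov's inequality, the set $\mathcal A$ of samples satisfying

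$$\sup_{u\in B^*}\frac1n\sum_i\big(|u^Tx_i|-\lambda\big)_+\le4\rho+16r$$

has probability at least $1/2$.

We use the inequality on control by two points (Talagrand, 1995, Theorem 3.1.1). For a product measure and

$$J(x)=\min_{x',x''\in\mathcal A}\#\big\{i:x_i\notin\{x_i',x_i''\}\big\},$$

it states that $E2^{J}\le\Pr(\mathcal A)^{-2}$. So, with probability at least $1-\delta/2$, there is an index set $I_0$, omitting at most $\log_2(8/\delta)$ indices, on which each observation agrees with one of two samples in $\mathcal A$. The summands above are nonnegative, and therefore

$$\sup_{u\in B^*}\frac1n\sum_{i\in I_0}\big(|u^TX_i|-\lambda\big)_+\le8\rho+32r\le\varepsilon\lambda. \tag{18}$$

Now let $\phi$ be clipping at $\pm\lambda$, and put $z=\log(2/\delta)\le\varepsilon n$. We use the following form of the inequality of Bousquet (2002). For a separable class of centered functions bounded by $M$, with variances at most $\sigma^2$, the supremum $G$ of the absolute sample averages satisfies

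$$G\le2EG+\sigma\sqrt{2z/n}+2Mz/n$$

with probability at least $1-e^{-z}$. Here $M=2\lambda$, and $|E\phi(u^TX)|\le2\rho$ by (16). Together with (17), this shows that with probability at least $1-\delta/2$,

$$\sup_{u\in B^*}\Big|\frac1n\sum_i\phi(u^TX_i)\Big|\le2\rho+16r+\sigma\sqrt{2z/n}+4\varepsilon\lambda. \tag{19}$$

Suppose that (18) and (19) hold; both depend only on the clean sample. For any replacement of at most $m$ observations, let $I$ consist of the unchanged indices in $I_0$. Then $|I|\ge(1-\varepsilon)n$, and (10) holds for the contaminated data. Restricting the sum in (19) to $I$ changes it by at most $\varepsilon\lambda$. By (18), removing the clipping changes it by at most another $\varepsilon\lambda$. Hence

$$\Big\|\frac1n\sum_{i\in I}X_i\Big\|\le2\rho+16r+\sigma\sqrt{2z/n}+6\varepsilon\lambda .$$

Since $\varepsilon\lambda=32(r+\rho)$, combining this with (15) completes the proof. □
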